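# Tight Privacy and Generalization Bounds for the Systematic-Scan Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the last state of a Gibbs sampler reveals about its training data when $d$ blocks are updated in a fixed cyclic order. This chain is in general not reversible. Existing privacy guarantees for it either grow with the number $T$ of updates or assume that it has mixed. We proceed in two steps. We first prove that the privacy loss saturates. For a loss in $[0,1]$, $n$ examples, inverse temperature $\beta$, and a start from the prior, the advanced composition bound holds with $T$ capped at order $d^2(\beta+\log(1/\delta))$. No mixing, convexity, or smoothness is assumed. We then construct samplers for which composition is tight up to this cap, provided $\log(1/\delta)$ is at most a small multiple of $\beta$. For $36\le\beta\le\min\{n,T\}$ and $d\ge3$, the worst-case expected generalization error is of order $\min\{\beta\sqrt T/n,\ d\beta^{3/2}/n,\ \sqrt{\beta/n}\}$, up to a factor $\sqrt{\log\beta}$. In particular, a fixed scan order can be $d$ times less private than a random order on the same target.

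**Keywords:** learning theory, differential privacy, generalization, Gibbs sampling.

## 1 Introduction

Sampling a hypothesis from a Gibbs posterior gives both privacy and generalization. With a loss in $[0,1]$, $n$ examples, and inverse temperature $\beta$, an exact sample is $(2\beta/n)$-differentially private [22], and private algorithms generalize [3, 9]. Exact samples are rarely available. A standard substitute is the Gibbs sampler [16], which splits the parameter into $d$ blocks and resamples them one at a time, commonly in a fixed order.

Two analyses of its privacy are available. Every update is an exponential mechanism, so the updates can be composed [12], and the resulting bound diverges as the run gets longer. Alternatively, the output can be compared with an exact sample [4, 25]. This needs a mixing bound that holds for every dataset. Privacy that is uniform in time without convexity has been identified as an open problem for Markov chain Monte Carlo, and has been addressed for certain Langevin algorithms [4]. We settle the corresponding question for the Gibbs sampler: *does the privacy loss of its last state stay bounded without mixing, and how large can it become?*

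We first prove an upper bound. Suppose one example changes the energy by at most $\varepsilon$ in oscillation, and the initial law is at most $e^B$ times the target. With $L=\log(eB/\delta)$, the privacy parameter after $T$ updates is
$$
O\Big(\varepsilon\sqrt{L\cdot\min\{T,\ d^2(B+L)\}}\Big).
$$
Thus an arbitrarily long run costs no more than the composition of about $d^2(B+L)$ updates. This gives a generalization bound of order $1/n$ at all times, with polynomial dependence on $d$ and $\beta$.

We then show that the factor $d$ is necessary. A cyclic Gibbs sampler can add up, modulo $d$, the outcomes of all its past updates. Such a counter remains informative for about $d^2$ updates, and the initial condition leaves room for about $B$ counters. The resulting lower bounds match the upper bounds in $T$, $d$, $\beta$, $n$, and $\delta$, with the qualifications stated in Section 4.2.2.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4.1 presents the upper bounds and Section 4.2 the lower bounds, each with a proof skeleton and a comparison. Section 5 applies the results to the choice of scan order and to accept–reject updates. Section 6 concludes. Full proofs are in the appendices.

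## 2 Background

Composition theorems [11, 19] protect the whole trajectory of an algorithm, so their bounds must grow with time. When only the last iterate is released, bounded privacy loss is known for noisy gradient methods under convexity [1, 6], and for a class of non-convex Langevin algorithms [4]. For general samplers, privacy has been deduced from convergence to the target [4, 25] or enforced by exact simulation [23]. Ganesh and Talwar [15] point out that a chain which has not converged can fail to be private.

Time-uniform generalization bounds have a parallel history. Li, Luo, and Qiao [21] obtain the rate $e^{O(\beta)}/n$ for Langevin diffusion. Harel et al. [17] obtain the rate $\sqrt{\beta/n}$ for every Markov process with a Gibbs stationary law. Their result covers the Gibbs sampler, but it gives no privacy guarantee.

The effect of scan order has been studied through mixing times [14, 18]. In operator theory, a product $P$ of conditional expectations is known to satisfy $\|P^{m+1}-P^m\|=O(1/m)$ on $L^2$ [8] and on $L^p$ for $1<p<\infty$ [7]. Lemma 7 below is an estimate of this type for individual events, with explicit dependence on the number of factors. Two further ideas that we use are classical. We follow a convex functional along two evolutions at once, as in bilinear embedding arguments [5]. We also pair a forward evolution with a backward one, as in the Schrödinger problem [20].

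## 3 Notations and Preliminaries

A dataset is $S=(z_1,\dots,z_n)$, and neighboring datasets differ in one entry. We write $\pi(f)=\int f\,d\pi$ and $\operatorname{osc}(w)=\sup w-\inf w$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1 (Differential Privacy; cf. [10]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\mathbb P(\mathcal A(S')\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(S)\in E)+\delta$ for all events $E$ and all neighbors $S,S'$.

Let $\mu$ be a prior on a standard Borel space $\Theta$. A bounded measurable energy $H_S$ defines the target $\pi_S\propto e^{-H_S}\mu$.

**Definition 2 (Systematic-Scan Gibbs Sampler).** Fix sub-$\sigma$-algebras $\mathcal F_1,\dots,\mathcal F_d$ and an initial law $\nu$, none depending on $S$. Update $i$ redraws the state from the conditional law of $\pi_S$ given $\mathcal F_i$. A *sweep* applies updates $1,\dots,d$ in order. The sampler draws $X_0\sim\nu$, performs $N$ sweeps, and releases only $X_T$, where $T=Nd$. It is *coordinatewise* if $\Theta=\Theta_1\times\dots\times\Theta_d$ and $\mathcal F_i$ is generated by all coordinates but the $i$-th.

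**Assumption 1.** There are $\varepsilon>0$ and $B\ge1$ such that $\operatorname{osc}(H_S-H_{S'})\le\varepsilon$ for all neighbors $S,S'$, and $\nu\le e^B\pi_S$ for all $S$.

**Definition 3 (Learning Setting).** Given a training loss $l$ with values in $[0,1]$ and $\beta\ge1$, let $H_S=\frac\beta n\sum_i l(\cdot,z_i)$ and $\nu=\mu$. For an evaluation loss $\tilde l$ with values in $[0,1]$ and $S\sim\mathcal D^n$, the generalization error is
$$
\mathrm{gen}=\mathbb E_{z\sim\mathcal D}\,\tilde l(X_T,z)-\frac1n\sum_{i=1}^n\tilde l(X_T,z_i).
$$

In the learning setting, Assumption 1 holds with $\varepsilon=2\beta/n$ and $B=\beta$. As in [17, 21], the two losses may differ. We use the following known results.

**Lemma 1 (Transfer Theorem; [3], Theorem 7.2).** Let $\varepsilon\in(0,1/3)$, $\delta\in(0,\varepsilon/4)$, and $n\ge\varepsilon^{-2}\log(4\varepsilon/\delta)$. Every $(\varepsilon,\delta)$-differentially private algorithm satisfies $\mathbb P(|\mathrm{gen}|\ge18\varepsilon)<\delta/\varepsilon$.

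**Lemma 2 (Freedman's Inequality [13]).** Consider martingale differences bounded by $b$ in absolute value whose conditional variances sum to at most $v$. Their sum is at least $x>0$ with probability at most $\exp(-x^2/(2v+2bx/3))$.

Finally, for $x\in(0,1]$ put
$$
L_x=\log(eB/x),\qquad G(x)=x\sqrt{L_x(B+L_x)},\qquad G(0)=0 .
$$
The function $G$ is concave and increasing, because it is the geometric mean of two such functions. Since $L_x\ge1$,
$$
G(xe^{-y})\le(1+y)e^{-y}G(x)\qquad(y\ge0).\tag{1}
$$

## 4 Privacy and Generalization of the Systematic-Scan Gibbs Sampler

### 4.1 Bounding the Privacy Loss at All Times

**Theorem 1 (Time-Uniform Privacy).** Let Assumption 1 hold, let $\delta\in(0,1]$, and put $L=\log(eB/\delta)$. For every number of sweeps, $X_T$ is $(\varepsilon',e^{\varepsilon'}\delta)$-differentially private, where
$$
\varepsilon'=C\varepsilon\sqrt{L\cdot\min\{T,\ d^2(B+L)\}}.
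$$

**Theorem 2 (Time-Uniform Generalization).** In the learning setting,
$$
|\mathbb E\,\mathrm{gen}|\le\min\left\{\frac{\beta\sqrt T}{n},\ \frac{Cd\beta^{3/2}\sqrt{\log(e\beta)}}{n},\ \sqrt{\frac{\beta}{2n}}\right\}.
$$
Moreover, let $\alpha\in(0,1/4)$ and $L=\log(2e\beta\sqrt n/\alpha)$. With probability at least $1-\alpha$,
$$
|\mathrm{gen}|\le\frac{Cd\beta\sqrt{L(\beta+L)}}{n}+C\sqrt{\frac{\log(1/\alpha)}{n}} .
$$

#### 4.1.1 Proof Skeleton

The proof has four stages: (1) we bound the total movement of a forward and a backward evolution; (2) we compare a sweep with its endpoints; (3) we bound the effect of one additional sweep; and (4) we introduce a random stopping time and then remove it. Appendix A contains the details.

**Stage 1: Interpolate between the datasets and bound the movement.**

Fix neighbors $S,S'$. Put $w=H_{S'}-H_S$ and $\pi_s\propto e^{-H_S-sw}\mu$ for $s\in[0,1]$. By Hölder's inequality, the normalizing constants satisfy $Z_s\le Z_0^{1-s}Z_1^s$. Hence $\nu\le e^B\pi_s$.

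Now fix $s$, write $\pi=\pi_s$ and $\langle f,g\rangle=\pi(fg)$, and let $\partial$ denote the derivative in $s$. Let $E_t$ be conditional expectation under $\pi$ given $\mathcal F_t$, with $t$ read modulo $d$. A sweep acts on test functions by $P=E_1\cdots E_d$ and on densities by $P^*=E_d\cdots E_1$.

Call $(f,\varphi)$ *admissible* if $0\le f\le e^B$, $\pi(f)\le1$, and $0\le\varphi\le1$. Admissibility is preserved when either function is averaged by some $E_t$ or multiplied by an indicator. Write $F(m)=\langle f,P^m\varphi\rangle$. For a run of $m$ sweeps define
$$
f_0=f,\quad f_t=E_tf_{t-1},\qquad\varphi_{md}=\varphi,\quad\varphi_{t-1}=E_t\varphi_t .
$$
Both $f_t$ and $\varphi_{t-1}$ are $\mathcal F_t$-measurable, and
$$
\pi(f_t\varphi_t)=\pi(f_t\varphi_{t-1})=F(m).\tag{2}
$$
Superscripts count sweeps, so $f^k=f_{kd}$ and $\varphi^k=\varphi_{kd}$. For $0\le k<m$, with sums over $kd<t\le(k+1)d$, set
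$$
U_k=\sum_t\sqrt{\varphi_{t-1}}\,\big|\sqrt{f_t}-\sqrt{f_{t-1}}\big|,\qquad
V_k=\sum_t\sqrt{f_t}\,\big|\sqrt{\varphi_t}-\sqrt{\varphi_{t-1}}\big|,
$$
$$
A_k=\sum_tf_t(\varphi_t-\varphi_{t-1}).
$$
By (2), $\pi(A_k)=0$.

**Lemma 3.** For an admissible pair with $F=F(m)$,
$$
\sum_k\pi\big((U_k+V_k)^2\big)\le4dF(B+L_F),\qquad\sum_k\pi\big((U_k+V_k)V_k\big)\le2d\,G(F).
$$

**Stage 2: Compare a sweep with its endpoints.**

The next lemma concerns numbers and is applied at each point of $\Theta$.

**Lemma 4.** Let $a_0,\dots,a_d,b_0,\dots,b_d\ge0$. Let $\psi$ be the largest term of the sequence $a_0b_0,\ a_1b_0,\ a_1b_1,\ a_2b_1,\dots,\ a_db_d$. Put
$$
U=\sum_tb_{t-1}|a_t-a_{t-1}|,\quad V=\sum_ta_t|b_t-b_{t-1}|,\quad A=\sum_ta_t^2(b_t^2-b_{t-1}^2).
$$
Call the sequence *calm* if $U+V<\psi/2$. If it is calm, then $|\log(b_d/b_0)|\le2V/\psi$. In all cases, for $j\in\{0,d\}$,
$$
\big|A-\mathbf 1_{\rm calm}\,a_j^2(b_d^2-b_0^2)\big|\le26(U+V)V .
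$$

**Lemma 5.** For an admissible pair with $F=F(m)$,
$$
|\langle f,\partial(P^m)\varphi\rangle|\le\varepsilon F\sqrt{md\log(1/F)},\tag{3}
$$
$$
|\langle f,\partial(P^m)\varphi\rangle|\le\varepsilon\sum_k\Big[26\,\pi\big((U_k+V_k)V_k\big)+\pi\big(f^k(\varphi^k-\varphi^{k+1})_+\big)\Big].\tag{4}
$$

Inequality (3) is a differential form of advanced composition. In (4), the first term is controlled by Lemma 3. The second measures the effect of running one more sweep.

**Stage 3: Bound the effect of one additional sweep.**

**Lemma 6.** For an admissible pair, $m\ge32dB$, $\sigma\in\{-1,1\}$, and $\eta>0$,
$$
F(m)-F(m+\sigma)\le\eta F(m)+\exp\Big(-\frac{\eta^2m}{256d}\Big).
$$

An induction on $m$ improves this to a bound of order $1/m$.

**Lemma 7.** Let $C_1=1100$. For an admissible pair, $m\ge32dB$, and $\sigma\in\{-1,1\}$,
$$
F(m)-F(m+\sigma)\le\frac{C_1d}{m}\,G(F(m)).
$$

**Stage 4: Add a random number of sweeps and remove it again.**

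Lemma 7 controls (4) on the first half of the run. On the second half it would lose a factor $\log N$. To avoid this loss, let $Q=\lambda\sum_{j\ge0}(1-\lambda)^jP^j$, which runs a geometric number of sweeps.

**Lemma 8.** For an admissible pair, $\lambda\in(0,1/2]$, and $\bar F=\langle f,QP^m\varphi\rangle$,
$$
|\langle f,Q\,\partial(P^m)\varphi\rangle|\le C\varepsilon\big(d\,G(\bar F)+\lambda m\bar F\big).
$$

By Lemma 7, the density at the middle of the run equals $Q^*\tilde f$ for a signed density $\tilde f$ of controlled size. This gives the estimate from which both theorems follow.

**Lemma 9.** For an admissible pair with $F=F(N)$, and with $\varepsilon'$ as in Theorem 1,
$$
|\langle f,\partial(P^N)\varphi\rangle|\le\varepsilon'\max\{F,\delta\}.
$$

#### 4.1.2 Comparison with Existing Results

**Comparison of Theorem 1.** Composing the updates [11, 12, 19] gives a privacy parameter of order $\varepsilon\sqrt{T\log(1/\delta)}+T\varepsilon^2$. Theorem 1 removes the growth in $T$. The convergence-based bounds [4, 25] add the distance from stationarity to $\delta$, so they say nothing before the chain mixes. Theorem 1 does not even require irreducibility, and it does not depend on the sizes of the blocks.

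**Comparison of Theorem 2.** The first term of the minimum is the composition bound. The third is the bound of Harel et al. [17], stated in expectation. The middle term is our contribution. For long runs it improves on both when $d\beta\sqrt{\log(e\beta)}\ll\sqrt n$. For fixed $d$ and $\beta$, it improves the time-uniform rate from $n^{-1/2}$ to $n^{-1}$. Unlike [17], we need a bounded training loss.

### 4.2 Is the Dependence on the Number of Blocks Necessary?

The next two theorems show that it is. In both, $d\ge3$, $T$ is any positive multiple of $d$, and $T_*=\min\{T,d^2\beta\}$.

**Theorem 3 (Privacy Lower Bound).** Suppose $\min\{\beta,T\}\ge36$, $\delta\le n^{-2}$, and
$$
(\beta/n)^2\,T_*\le\log(1/\delta)\le c\min\{\beta,T\}.
$$
There is a coordinatewise sampler on a finite space, in the learning setting, that can be $(\varepsilon',\delta)$-differentially private only if
$$
\varepsilon'\ge c\,\frac\beta n\sqrt{T_*\log(1/\delta)} .
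$$

**Theorem 4 (Generalization Lower Bound).** Suppose $36\le\beta\le\min\{n,T\}$. There are a coordinatewise sampler on a finite space, in the learning setting, an evaluation loss, and a data distribution such that
$$
\mathbb E\,\mathrm{gen}\ge c\min\left\{\frac{\beta\sqrt T}{n},\ \frac{d\beta^{3/2}}{n},\ \sqrt{\frac\beta n}\right\}.
$$

#### 4.2.1 Proof Skeleton

The proof has three stages, which are completed in Appendix B.

**Stage 1: Replace coordinates by arbitrary partitions.**

**Lemma 10.** Consider a sampler in the learning setting on a finite set $\Omega$ whose $\sigma$-algebras are generated by $d$ partitions. Suppose any two states are joined by a sequence of moves within cells. Then this sampler is the image, under a fixed map, of a coordinatewise sampler in the learning setting with $d$ finite coordinates and the same $\beta$.

**Stage 2: Make the sampler simulate a random walk.**

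Set
$$
k=\Big\lfloor\frac{\min\{\beta,T\}}{36}\Big\rfloor,\quad q=\min\Big\{d,\Big\lfloor\sqrt{\tfrac{T}{4k}}\Big\rfloor\Big\},\quad T'=Nq\Big\lfloor\frac dq\Big\rfloor,\quad p=\frac{q^2k}{T'},\quad\omega=\frac{2\pi}q .
$$
Then $q\ge3$, $T'\ge T/2$, $p\le1/2$, and $cT_*\le q^2k\le T_*$.

A state is a pair $(a,v)$ with $a\in\mathbb Z_q^k$ and $v\in\{0,\pm e_1,\dots,\pm e_k\}$. It represents the line $t\mapsto a+tv$. For $i\le q\lfloor d/q\rfloor$, partition $i$ groups the states by the value of $a+(i-1)v\in\mathbb Z_q^k$. The remaining partitions consist of singletons. Thus a nontrivial update chooses among the lines that pass through the current point at the current time.

Let $\mu_0(0)=1-p$, $\mu_0(\pm e_j)=p/(2k)$, and $\rho(a)=\prod_j(1+\frac12\cos\omega a_j)$. For data $z\in\{-1,0,1\}^k$ and a parameter $\theta\in(0,\beta/4]$, define
$$
\mu(a,v)=q^{-k}\rho(a)\mu_0(v),\qquad\beta\,l((a,v),z)=\log(2^k\rho(a))+\theta(1-v\cdot z).
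$$
The loss lies in $[0,1]$, because $k\log3+2\theta\le\beta$. Let $\bar z$ be the sample mean, and put
$$
Z=1-p+\frac pk\sum_j\cosh(\theta\bar z_j)\ge1 .
$$

**Lemma 11.** Given $S$, the final value of $a$ is its initial value plus $T'$ independent steps with law $\mu_0(v)e^{\theta v\cdot\bar z}/Z$. Let $Y_j$ be the final value of $\sin\omega a_j$. Then $|\mathbb E[Y_j\mid S]|\le2q|\sinh\theta\bar z_j|$. For an absolute constant $c_1\in(0,1]$,
$$
\operatorname{sign}(\bar z_j)\,\mathbb E[Y_j\mid S]\ge c_1q\theta|\bar z_j|/Z\qquad\text{whenever }q\theta|\bar z_j|\le1/40 .
$$

**Stage 3: Read the data from the final position.**

For Theorem 3, we threshold $\sum_jY_j$ and apply group privacy. This way of obtaining the factor $\sqrt{\log(1/\delta)}$ follows Steinke and Ullman [24]. For Theorem 4, the evaluation loss is a clipped correlation between $Y=(Y_1,\dots,Y_k)$ and the example.

#### 4.2.2 Comparison with Existing Results

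The optimality of composition in [19] concerns an observer who sees every output. In Theorem 3 the observer sees one state, and all updates preserve one target, which is itself $(2\beta/n)$-private. Theorem 4 also shows that the rate $\sqrt{\beta/n}$ of [17] cannot be improved for Gibbs samplers once $d\beta\ge\sqrt n$ and $T\ge n/\beta$.

Under the hypotheses of Theorem 3 we have $\beta\le n$, so $L\asymp\log(1/\delta)$ and $B+L\asymp\beta$. Theorems 1 and 3 then agree up to a constant factor whenever the upper bound is at most $1$. Theorems 2 and 4 agree up to a factor $\sqrt{\log\beta}$ in the middle term, which we do not remove. The hard instances use a non-product prior, large alphabets, and an evaluation loss different from the training loss. We do not claim optimality when these are restricted.

## 5 Applications

### 5.1 Application in Choosing the Scan Order

The random-scan sampler updates a uniformly random coordinate at each step. Extend its state to $(x,i)$, where $i$ is uniform on $\{1,\dots,d\}$ under the prior and does not enter the energy. One random-scan step is then a sweep with two updates: condition on $x$, and then condition on $(i,x_{-i})$. Theorems 1 and 2 apply with $d$ replaced by $2$. Comparing with Theorems 3 and 4 gives the following separation.

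**Corollary 1.** Let $T\ge d^2\beta$.

1. On the instance of Theorem 3, the systematic scan has privacy parameter at least $cd\beta^{3/2}\sqrt{\log(1/\delta)}/n$. The random scan, run for any length, has privacy parameter at most $C\beta^{3/2}\sqrt{\log(1/\delta)}/n$, provided this quantity is at most $1$.
2. On the instance of Theorem 4 with fixed $\beta$ and $d\ge\sqrt n$, the expected generalization error is $\Omega(n^{-1/2})$ for the systematic scan and $O(n^{-1})$ for the random scan.

### 5.2 Application in Accept–Reject Updates

Exact conditional sampling is often replaced by a proposal and an acceptance test. For each $i\le d$, let $\xi_i$ be a noise law and $J_i$ a measurable involution that preserves $\mu\otimes\xi_i$, both independent of the data. Update $i$ draws $u\sim\xi_i$ and computes $(y,u')=J_i(x,u)$. It moves to $y$ with Barker's probability $(1+e^{H_S(y)-H_S(x)})^{-1}$ [2]. For example, under a standard Gaussian prior and standard Gaussian noise, one may update block $i$ through
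$$
(x_i,u)\mapsto(x_i\cos\vartheta+u\sin\vartheta,\ x_i\sin\vartheta-u\cos\vartheta).
$$

**Corollary 2.** Theorems 1 and 2 hold for these updates, applied in cyclic order.

*Proof.* Extend the state to $(x,u_1,\dots,u_d)$ with the product prior. Conditioning on $x$ refreshes all the noise variables. Conditioning on the $J_i$-invariant $\sigma$-algebra chooses between the two points of an orbit with weights $e^{-H_S}$, which is Barker's rule. The variable $u_i$ is unused before update $i$, so the $x$-marginal is the stated chain. This is a sampler as in Definition 2 with $d+1\le2d$ updates per sweep. ∎

## 6 Conclusion

The privacy loss of the last state of a warm-started Gibbs sampler is bounded uniformly in time, whether or not the chain mixes. In the worst case it follows advanced composition for about $d^2\beta$ updates and then stops growing. The same threshold governs the generalization error. Choosing the blocks at random removes the dependence on $d$.

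## Appendix A: Proofs of the Upper Bounds

Expressions such as $F\log(1/F)$ and $FL_F$ are read as $0$ at $F=0$. Pointwise statements hold $\pi$-almost everywhere.

### A.1 Proof of Lemma 3

Let $\Lambda(u)=u\log u$. For $u\ge0$ and $v>0$,
$$
\Lambda(u)-\Lambda(v)-\Lambda'(v)(u-v)\ge(\sqrt u-\sqrt v)^2 .
$$
Hence $E_t\Lambda(u)-\Lambda(E_tu)\ge E_t(\sqrt u-\sqrt{E_tu})^2$ for every bounded function $u\ge0$. Since $f_t$ and $\varphi_{t-1}$ are $\mathcal F_t$-measurable,
$$
\pi(\varphi_{t-1}\Lambda(f_{t-1}))-\pi(\varphi_t\Lambda(f_t))\ge\pi\big(\varphi_{t-1}(\sqrt{f_t}-\sqrt{f_{t-1}})^2\big),
$$
$$
\pi(f_t\Lambda(\varphi_t))-\pi(f_{t-1}\Lambda(\varphi_{t-1}))\ge\pi\big(f_t(\sqrt{\varphi_t}-\sqrt{\varphi_{t-1}})^2\big).
$$
Let $D$ and $D'$ be the sums of the two right-hand sides over $1\le t\le md$. Telescoping gives
$$
D\le\pi(\varphi^0\Lambda(f^0))-\pi(\varphi^m\Lambda(f^m)),\qquad D'\le\pi(f^m\Lambda(\varphi^m))-\pi(f^0\Lambda(\varphi^0)).\tag{5}
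$$
Because $\Lambda(0)=0$, Jensen's inequality applies to the subprobability measures $\varphi\pi$ and $f\pi$. Also $\Lambda(f)\le Bf$ and $\Lambda(\varphi)\le0$. Therefore
$$
D\le F\big(B+\log(1/F)\big),\qquad D'\le F\log(1/F).\tag{6}
$$
Cauchy–Schwarz within each sweep gives $\sum_k\pi(U_k^2)\le dD$ and $\sum_k\pi(V_k^2)\le dD'$. Thus
$$
\sum_k\pi((U_k+V_k)^2)\le d(\sqrt D+\sqrt{D'})^2,\qquad\sum_k\pi((U_k+V_k)V_k)\le d(\sqrt D+\sqrt{D'})\sqrt{D'}.\tag{7}
$$
Substituting (6) proves the lemma. ∎

### A.2 Proof of Lemma 4

The total variation of the sequence is $U+V$. In all cases,
$$
\sum_ta_t^2|b_t^2-b_{t-1}^2|=\sum_ta_t|b_t-b_{t-1}|\,(a_tb_t+a_tb_{t-1})\le2\psi V .
$$
If the sequence is not calm, this gives $|A|\le4(U+V)V$.

If it is calm, all its terms lie in $[\psi/2,\psi]$. From $|\log(x/y)|\le|x-y|/\min\{x,y\}$ we get
$$
\sum_t|\log(a_t/a_{t-1})|\le2U/\psi,\qquad\sum_t|\log(b_t/b_{t-1})|\le2V/\psi .
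$$
The second inequality is the first claim. Since $4U/\psi\le2$, the first gives $|1-a_j^2/a_t^2|\le e^{4U/\psi}-1\le13U/\psi$. Hence
$$
|A-a_j^2(b_d^2-b_0^2)|\le\sum_t|1-a_j^2/a_t^2|\;a_t^2|b_t^2-b_{t-1}^2|\le26UV .\qquad∎
$$

### A.3 Proof of Lemma 5

The function $E_t\varphi$ is the ratio of the $\mu$-conditional expectations of $e^{-H_S-sw}\varphi$ and $e^{-H_S-sw}$. The energies are bounded, so $E_t$ is continuously differentiable in $s$ as an operator on $L^\infty(\mu)$, with
$$
(\partial E_t)\varphi=-E_t\big[w(\varphi-E_t\varphi)\big].
$$
The product rule gives
$$
\langle f,\partial(P^m)\varphi\rangle=-\sum_t\pi\big(wf_t(\varphi_t-\varphi_{t-1})\big)=-\sum_k\pi(wA_k).
$$
Since $\pi(A_k)=0$ and $\operatorname{osc}(w)\le\varepsilon$,
$$
|\pi(wA_k)|\le\tfrac\varepsilon2\,\pi(|A_k|)=\varepsilon\,\pi((A_k)_-).
$$
By (2), $\pi(f_t(\sqrt{\varphi_t}+\sqrt{\varphi_{t-1}})^2)\le4F$. Cauchy–Schwarz then gives $\sum_k\pi(|A_k|)\le2\sqrt{mdFD'}$, and (6) yields (3).

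Lemma 4, applied to $a=\sqrt f$ and $b=\sqrt\varphi$ along sweep $k$ with $j=0$, gives
$$
(A_k)_-\le26(U_k+V_k)V_k+f^k(\varphi^k-\varphi^{k+1})_+ .
$$
This yields (4). ∎

### A.4 Proof of Lemma 6

The claim is trivial for $\eta\ge1$, so let $\eta<1$. Extend $\varphi^k=P^{m-k}\varphi$ to $k=-1$. For $1\le k\le m-1$ put
$$
O_k=\{\varphi^{k-\sigma}<(1-\eta)\varphi^k\},\qquad h^0=f,\qquad h^k=\mathbf 1_{O_k}P^*h^{k-1}.
$$
The functions $g^k=\varphi^k-\varphi^{k-\sigma}$ satisfy $g^{k-1}=Pg^k$. Therefore
$$
F(m)-F(m+\sigma)=\pi(fg^0)=\sum_{k=1}^{m-1}\pi\big((P^*h^{k-1}-h^k)g^k\big)+\pi(h^{m-1}g^{m-1}).
$$
Outside $O_k$ we have $g^k\le\eta\varphi^k$. The same telescoping with $\varphi^k$ in place of $g^k$ gives $\sum_k\pi((P^*h^{k-1}-h^k)\varphi^k)\le F(m)$. Hence
$$
F(m)-F(m+\sigma)\le\eta F(m)+\pi(h^{m-1}\varphi^{m-1}).\tag{8}
$$

To bound the last term, let $\kappa=\eta^2/16$ and $W_k=\pi\big((h^k)^{1+\kappa}\sqrt{\varphi^k}\big)$. For $u\ge0$, $v>0$, and $r=1+\kappa$,
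$$
u^r-v^r-rv^{r-1}(u-v)\ge\kappa(u^{r/2}-v^{r/2})^2,\qquad\sqrt v+\frac{u-v}{2\sqrt v}-\sqrt u\ge\frac12(u^{1/4}-v^{1/4})^2 .
$$
The first inequality is the weighted AM–GM inequality $ry^{2/r}\le(2-r)y^2+2(r-1)y$ at $y=(u/v)^{r/2}$. The left side of the second equals $(\sqrt u-\sqrt v)^2/(2\sqrt v)$.

Run sweep $k$ from $h^k$, and call the intermediate densities $h_t$. Let $U,V,\psi$ be the quantities of Lemma 4 for $a_t=h_t^{r/2}$ and $b_t=\varphi_t^{1/4}$. At update $t$, apply the first inequality to $(u,v)=(h_{t-1},h_t)$ with weight $\sqrt{\varphi_{t-1}}$. Apply the second to $(u,v)=(\varphi_t,\varphi_{t-1})$ with weight $h_t^r$. Where $v=0$ we also have $u=0$. Both weights are $\mathcal F_t$-measurable, so the linear terms integrate to zero. Summing over the sweep and using $h^{k+1}\le P^*h^k$, we obtain
$$
W_k-W_{k+1}\ge\frac1d\,\pi\big(\kappa U^2+V^2/2\big).
$$

Let $1\le k\le m-2$. Put $O=O_k$ if $\sigma=-1$, and $O=O_{k+1}$ if $\sigma=1$. At a calm point of $O$ we have $|\log(b_d/b_0)|\ge\eta/4$, so $V\ge\eta\psi/8$ by Lemma 4. At a point that is not calm, $U+V\ge\psi/2$. In both cases
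$$
\kappa U^2+V^2/2\ge\eta^2\psi^2/128 .
$$
If $\sigma=-1$, then $\pi(\mathbf 1_O\psi^2)\ge W_k\ge W_{k+1}$, because $\psi\ge a_0b_0$. If $\sigma=1$, then $\pi(\mathbf 1_O\psi^2)\ge W_{k+1}$, because $\psi\ge a_db_d$. Thus $W_{k+1}\le W_k/(1+\eta^2/(128d))$.

Since $W_1\le W_0\le e^{\kappa B}$ and $m\ge32dB$,
$$
W_{m-1}\le\exp\Big(\frac{\eta^2B}{16}-\frac{\eta^2(m-2)}{129d}\Big)\le\exp\Big(-\frac{\eta^2m}{200d}\Big).
$$
Hölder's inequality and $\varphi^{m-1}\le1$ give $\pi(h^{m-1}\varphi^{m-1})\le W_{m-1}^{1/r}\le e^{-\eta^2m/(256d)}$. Substituting this in (8) proves the lemma. ∎

### A.5 Proof of Lemma 7

We use strong induction on $m$, for all admissible pairs at once. Let $F=F(m)$, which we may assume positive. Put $u=m/d$ and $R=\sqrt{L_F(B+L_F)}$. The claimed bound is $C_1FR/u$.

**Case 1: $u\le1000(B+L_F)$.** Apply Lemma 6 with $\eta=\sqrt{512L_F/u}\le716R/u$. The exponential term is $e^{-2L_F}\le F/(7B)$. Since $R/u\ge1/(2000B)$, this is at most $300FR/u$. The total is at most $C_1FR/u$.

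**Case 2: $u>1000(B+L_F)$.** Take a sweep $k$ with $1\le k\le\lfloor m/2\rfloor-1$. There are at least $m/3$ such sweeps. Let $j=k$ if $\sigma=-1$, and $j=k+1$ if $\sigma=1$. Then
$$
F(m)-F(m+\sigma)=\pi\big(f^j(\varphi^j-\varphi^{j-\sigma})\big)=\sigma\,\pi\big(f^j(\varphi^{k+1}-\varphi^k)\big).
$$
Split the integral according to whether sweep $k$ is calm for $a=\sqrt f$ and $b=\sqrt\varphi$. By Lemma 4 and $\pi(A_k)=0$, the calm part is at most $26\pi((U_k+V_k)V_k)$.

The remaining part is the left side of the lemma for the admissible pair $(\mathbf 1_{\text{not calm}}f^j,\varphi)$ and $m-j$ sweeps. Here $32dB\le m/2\le m-j<m$. By induction this part is at most $(2C_1d/m)\,G(x_k)$, where
$$
x_k=\pi(\mathbf 1_{\text{not calm}}f^j\varphi^j)\le4\pi((U_k+V_k)^2).
$$
By Lemma 3, the average of $x_k$ is at most $48F(B+L_F)/u\le F/20$. By concavity and (1), the average of $G(x_k)$ is at most $G(F)/5$. Averaging over $k$ and using Lemma 3 again,
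$$
F(m)-F(m+\sigma)\le\Big(156+\frac25C_1\Big)\frac dm\,G(F)\le\frac{C_1d}m\,G(F).\qquad∎
$$

### A.6 Proof of Lemma 8

Differentiating $QP^m=P^mQ$ gives
$$
Q\,\partial(P^m)=\partial(P^m)\,Q+P^m\,\partial Q-(\partial Q)P^m.\tag{9}
$$
For the first term, use the admissible pair $(f,Q\varphi)$. Since $Q\varphi\ge(1-\lambda)PQ\varphi$, its backward functions satisfy $\varphi^k-\varphi^{k+1}\le\lambda\varphi^k$. By (4) and Lemma 3,
$$
|\langle f,\partial(P^m)Q\varphi\rangle|\le\varepsilon\big(52d\,G(\bar F)+\lambda m\bar F\big).
$$
For the other two terms it suffices to show, for every admissible pair, that
$$
|\langle f,(\partial Q)\varphi\rangle|\le C\varepsilon d\,G(F_0),\qquad F_0=\langle f,Q\varphi\rangle.\tag{10}
$$
Indeed, the pairs $((P^*)^mf,\varphi)$ and $(f,P^m\varphi)$ both have $F_0=\bar F$.

We have $\partial Q=\frac{1-\lambda}\lambda Q(\partial P)Q$. Consider a single sweep for the admissible pair $(Q^*f,Q\varphi)$. Its endpoint functions are $g^0=Q^*f$, $g^1=P^*g^0$, $\chi^1=Q\varphi$, and $\chi^0=P\chi^1$. They satisfy
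$$
g^0=\lambda f+(1-\lambda)g^1,\qquad\chi^1=\lambda\varphi+(1-\lambda)\chi^0 .
$$
Let $F_1=\langle f,\chi^0\rangle=\langle g^1,\varphi\rangle\le2F_0$. By (5), the convexity of $\Lambda$, and Jensen's inequality,
$$
D\le\lambda\pi(\chi^0\Lambda(f))-\lambda\pi(\varphi\Lambda(g^1))\le\lambda F_1\big(B+\log(1/F_1)\big),
$$
$$
D'\le\lambda\pi(g^1\Lambda(\varphi))-\lambda\pi(f\Lambda(\chi^0))\le\lambda F_1\log(1/F_1).
$$
So (7) gives $\pi((U_0+V_0)V_0)\le2d\lambda\,G(F_1)\le4d\lambda\,G(F_0)$.

The remaining term of (4) is at most $\lambda\langle g^0,\chi^0\rangle$. Let $J$ be geometric with $\mathbb P(J=j)=\lambda(1-\lambda)^j$. Then $F_0=\mathbb E F(J)$ and $\mathbb P(\lambda J>y)\le e^{-y}$. Hence
$$
\langle g^0,\chi^0\rangle=\frac{\mathbb E[\lambda J\,F(J)]}{1-\lambda}\le2\big(L_{F_0}F_0+e^{-L_{F_0}}\big)\le4G(F_0).
$$
Now (4) with $m=1$ gives $|\langle Q^*f,(\partial P)Q\varphi\rangle|\le C\varepsilon\lambda d\,G(F_0)$. This proves (10). ∎

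### A.7 Proof of Lemma 9

Put $K=\sqrt{L(B+L)}$ and $F_+=\max\{F,\delta\}$. By monotonicity,
$$
G(x)\le K\max\{x,\delta\},\qquad x\sqrt{L_x}\le\sqrt L\,\max\{x,\delta\}.
$$
If $N\le24C_1d(B+L)$, the lemma follows from (3). Assume $N$ is larger. We must then prove the bound $C\varepsilon dKF_+$.

Put $M=\lfloor N/2\rfloor$, $\gamma=3C_1d/N$, and $\lambda=4\gamma K$. Then $\lambda\le1/2$ and $\lambda N=12C_1dK$. By Lemma 7, every admissible pair satisfies
$$
F(m)-F(m\pm1)\le\gamma\,G(F(m))\qquad(m\ge M).\tag{11}
$$
With $f^k=(P^*)^kf$, we split the derivative as
$$
\langle f,\partial(P^N)\varphi\rangle=\langle f,\partial(P^M)P^{N-M}\varphi\rangle+\langle f^M,\partial(P^{N-M})\varphi\rangle .
$$

**First half.** Let $\varphi^k=P^{N-k}\varphi$. For $k<M$, apply (11) to the pair $(f^k\mathbf 1\{\varphi^k>\varphi^{k+1}\},\varphi)$ with $m=N-k$. This gives $\pi(f^k(\varphi^k-\varphi^{k+1})_+)\le\gamma G(F)$. By (4) and Lemma 3, the first half has absolute value at most
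$$
\varepsilon(52d+M\gamma)\,G(F)\le C\varepsilon dKF_+ .
$$

**Second half.** Let $g=(f^M+f^{M+1})/2$ and $r=(f^M-f^{M+1})/(\lambda g)$, with $r=0$ where $g=0$. Since $(Q^*)^{-1}=(I-(1-\lambda)P^*)/\lambda$, we have $f^M=Q^*\tilde f$, where
$$
\tilde f=f^{M+1}+rg=f^{M+1}+\int_0^\infty\big(\mathbf 1\{r>y\}-\mathbf 1\{r<-y\}\big)\,g\,dy .
$$
The second half equals $\langle\tilde f,Q\,\partial(P^{N-M})\varphi\rangle$. Each of $f^{M+1}$ and $\mathbf 1\{\pm r>y\}g$ forms an admissible pair with $\varphi$, so Lemma 8 applies to each.

Consider first $f^{M+1}$ and the levels $y\le1$. By (11), for $m>N$,
$$
\max\{F(m),\delta\}\le\frac{\max\{F(m-1),\delta\}}{1-\lambda/4}.
$$
The value $\bar F$ for these pairs is therefore at most
$$
F_+\sum_{j\ge0}\lambda(1-\lambda)^j(1-\lambda/4)^{-j-1}=\tfrac43F_+ .
$$
By Lemma 8, they contribute at most $C\varepsilon dKF_+$ in total.

Now let $y>1$, let $E$ be either of the sets $\{\pm r>y\}$, and let $x=\pi(\mathbf 1_Eg)$. Apply (11) to the pair $(f,\mathbf 1_E)$ at $m=M$ or $m=M+1$, according to the sign. Since $f^M,f^{M+1}\le2g$, this gives $y\lambda x\le2\gamma G(x)$.

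If $x>0$, it follows that $\sqrt{L_x(B+L_x)}\ge2yK$, which forces $L_x\ge2yL$. Hence
$$
\bar F\le x\le\delta e^{-(2y-1)L}\le\delta e^{-y}.
$$
By (1) and Lemma 8, level $y$ contributes at most $C\varepsilon dK\delta(1+y)e^{-y}$. Integrating over $y>1$ proves the lemma. ∎

### A.8 Proofs of Theorems 1 and 2

For $0\le\varphi\le1$, let $\Phi(s)=\nu(P^N\varphi)$, where $P$ is the sweep for $\pi_s$. The law $\nu$ does not depend on $s$. So $\Phi'(s)=\langle f,\partial(P^N)\varphi\rangle$ with $f=d\nu/d\pi_s$, and $(f,\varphi)$ is admissible. By Lemma 9, $\log\max\{\Phi(s),\delta\}$ is $\varepsilon'$-Lipschitz. Hence $\Phi(1)\le e^{\varepsilon'}\Phi(0)+e^{\varepsilon'}\delta$, which is Theorem 1.

Exchanging a training example with an independent test example shows that $|\mathbb E\,\mathrm{gen}|$ is at most the supremum of $|\Phi(1)-\Phi(0)|$ over neighbors and test functions. Inequality (3) bounds this by $\varepsilon\sqrt T/2=\beta\sqrt T/n$. Lemma 9 with $\delta=1$ gives the second term of Theorem 2.

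The third term follows the argument of [17]. Let $Z_S$ be the normalizing constant of $\pi_S$. Conditional expectations preserve the bound $d\mu/d\pi_S\le Z_Se^\beta$, and $d\pi_S/d\mu\le1/Z_S$. So the law of $X_T$ is at most $e^\beta\mu$, and the mutual information satisfies $I(S;X_T)\le\beta$. For losses in $[0,1]$, [26, Theorem 1] states that $|\mathbb E\,\mathrm{gen}|\le\sqrt{I(S;X_T)/(2n)}$.

For the high-probability bound, take $\delta=\alpha/(2\sqrt n)$ in Theorem 1 and put $\varepsilon_1=\max\{\varepsilon',\sqrt{\log(4/\alpha)/n}\}$. If $\varepsilon_1\ge1/3$, then $|\mathrm{gen}|\le18\varepsilon_1$ holds trivially. Otherwise the sampler is $(\varepsilon_1,\alpha\varepsilon_1)$-differentially private, and Lemma 1 gives this bound with probability at least $1-\alpha$. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Lemma 10

Work in $\mathbb F_2^\Omega$ with basis $(\mathbf e_x)_{x\in\Omega}$. Let $\Theta_i$ be the span of the vectors $\mathbf e_x+\mathbf e_y$ with $x,y$ in a common cell of partition $i$. Fix $x_0\in\Omega$. Say that $h\in\Theta_1\times\dots\times\Theta_d$ *represents* $x$ if $\mathbf e_{x_0}+\sum_ih_i=\mathbf e_x$.

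By connectivity, every $x$ has a representative. Its representatives form a coset of the kernel of $h\mapsto\sum_ih_i$, so all states have equally many. Spread $\mu(x)$ evenly over the representatives of $x$, and give them the losses of $x$. Give all other points prior mass zero and loss zero.

Suppose $h$ represents $x$. As $h_i$ ranges over $\Theta_i$, the vector $\mathbf e_{x_0}+\sum_jh_j$ ranges bijectively over $\mathbf e_x+\Theta_i$. Every element of $\Theta_i$ has even weight on each cell of partition $i$. Hence $\mathbf e_y\in\mathbf e_x+\Theta_i$ exactly when $y$ lies in the cell of $x$. Resampling $h_i$ therefore resamples the represented state within its cell, with probabilities proportional to $\pi_S$. ∎

The partitions in Section 4.2.1 meet the connectivity condition. Partition 1 joins $(a,v)$ to $(a,0)$, and partition 2 joins $(a,v)$ to $(a+v,0)$. It therefore suffices to prove Theorems 3 and 4 for that sampler.

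### B.2 Proof of Lemma 11

The first term of the loss cancels $\rho$, so $\pi_S(a,v)\propto\mu_0(v)e^{\theta v\cdot\bar z}$. Each nontrivial cell contains exactly one state for each $v$. The $t$-th nontrivial update therefore keeps $y_t=a+(t-1)v$ fixed and draws an independent $v_t$ from the stated law. It follows that $y_{t+1}=y_t+v_t$. The initial value of $a$ is $y_1$. Since $q$ divides $T'$, its final value is $y_{T'}+v_{T'}$. This proves the first claim.

Initially $\mathbb E\,e^{\mathrm i\omega a_j}=1/4$, because $q\ge3$. Hence $\mathbb E[Y_j\mid S]=\frac14\operatorname{Im}\zeta^{T'}$, where, with $b=\theta\bar z_j$,
$$
\zeta=1-\frac{q^2}{T'Z}(1-\cos\omega)\cosh b+\mathrm i\,\frac{q^2}{T'Z}\sin\omega\,\sinh b .
$$
Since $|\zeta|\le1$, we have $|\operatorname{Im}\zeta^{T'}|\le T'|\operatorname{Im}\zeta|\le2\pi q|\sinh b|$. This gives the upper bound.

Now let $q|b|\le1/40$. We have $q^2/T'\le1/2$ and $1-\cos\omega\le\min\{3/2,\omega^2/2\}$. Thus $\operatorname{Re}\zeta\ge1/5$ and $T'(1-\operatorname{Re}\zeta)\le20$, which give $|\zeta|^{T'}\ge e^{-60}$.

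Also $\frac12|\operatorname{Im}\zeta|\le|\arg\zeta|\le5|\operatorname{Im}\zeta|$ and $2\le q\sin\omega\le2\pi$. So $T'\arg\zeta$ has the sign of $b$, and its absolute value lies in $[q|b|/Z,\,1]$. The lower bound follows with $c_1=e^{-60}/8$. ∎

### B.3 Proof of Theorem 3

Take $\theta=\beta/4$ and write $L_0=\log(1/\delta)$. Let $S_r$ consist of $r$ all-one vectors and $n-r$ zero vectors. Put $b=\theta r/n$, and suppose for now that $qb\le1/40$. Let $\Sigma=\sum_jY_j$ and $x=c_1kqb/4$. By Lemma 11, $\mathbb E\Sigma=0$ under $S_0$. Under $S_r$ we have $Z\le2$, so $\mathbb E\Sigma\ge2x$.

Form the Doob martingale of $\Sigma$ by revealing the $k$ independent initial coordinates and then the $T'$ steps. An initial coordinate contributes an increment of size at most $2$ and conditional variance at most $1$. Replacing a zero step by a nonzero one changes $\Sigma$ by at most $\min\{\omega,2\}$, and a step is nonzero with probability at most $2p$. So all increments are at most $4$ in absolute value, and the conditional variances sum to at most $k+2pT'\omega^2\le80k$.

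Since $x\le k$, Lemma 2 gives, for an absolute constant $c_2\in(0,1]$,
$$
\mathbb P_{S_0}(\Sigma\ge x)\le e^{-c_2kq^2b^2},\qquad\mathbb P_{S_r}(\Sigma<x)\le e^{-c_2kq^2b^2}.
$$

Choose $r=\lceil r_0\rceil$, where $r_0=(n/\theta)\sqrt{L_0/(c_2kq^2)}$. Both probabilities are then at most $\delta$. The lower bound on $L_0$ and $q^2k\le T_*$ give $r_0\ge1$, so $r\le2r_0$. The upper bound on $L_0$ gives $qb\le2\sqrt{L_0/(c_2k)}\le1/40$, as required. In particular, $r=bn/\theta\le n/4$.

If the sampler is $(\varepsilon',\delta)$-differentially private, applying the definition $r$ times gives
$$
\tfrac12\le1-\delta\le e^{r\varepsilon'}(r+1)\delta\le\tfrac12e^{r\varepsilon'}\sqrt\delta .
$$
The last step uses $r+1\le n/2$ and $\delta\le n^{-2}$. Hence $\varepsilon'\ge L_0/(4r_0)\ge c(\beta/n)\sqrt{T_*L_0}$. ∎

### B.4 Proof of Theorem 4

Let $\mathcal D$ be uniform on $\{-1,1\}^k$. For a constant $R\ge1$ chosen below, put
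$$
\theta=\min\Big\{\frac\beta4,\ \frac{\sqrt n}{40Rq}\Big\},\qquad\tau=\frac{\theta q\sqrt k}{n}\le1,\qquad u=\frac{Y\cdot z_1}{\sqrt k}.
$$
We have $k\ge\beta/72$ and $q^2k\ge cT_*$. It therefore suffices to find an evaluation loss with $\mathbb E\,\mathrm{gen}\ge c\tau$.

**Step 1: The correlation is large.** The variable $\xi=\sqrt n\,\bar z_j$ is $1$-sub-Gaussian, and $\mathbb E|\xi|\ge1/\sqrt2$ by Khintchine's inequality. Also $\mathbb EZ\le e^{\theta^2/(2n)}\le2$. By Lemma 11 and $|\sinh y|\le|y|e^{|y|}$,
$$
\mathbb E[Y_j\bar z_j]\ge\frac{q\theta}n\Big(c_1\,\mathbb E\big[\xi^2/Z;\ |\xi|\le R\big]-2\,\mathbb E\big[\xi^2e^{|\xi|};\ |\xi|>R\big]\Big).
$$
By Cauchy–Schwarz, the first expectation is at least $\mathbb E[|\xi|;|\xi|\le R]^2/2$. This is at least $1/8$ for large $R$. The second expectation tends to $0$ as $R\to\infty$, uniformly in $n$. Fix a sufficiently large absolute constant $R$. By exchangeability of the examples,
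$$
\mathbb Eu=k^{-1/2}\sum_j\mathbb E[Y_j\bar z_j]\ge c_3\tau
$$
for an absolute constant $c_3>0$.

**Step 2: One example has a small effect.** Form $S'$ by replacing $z_1$ with an independent copy. The step law for $S'$ is the step law for $S$ tilted by $e^{y(v)}$, where $y(0)=0$ and $|y|\le2\theta/n\le1/2$. The Kullback–Leibler divergence of the law for $S$ from the law for $S'$ is
$$
\log\mathbb Ee^y-\mathbb Ey\le\mathbb Ey^2\le\frac{4\theta^2}{n^2}\cdot\frac pk\sum_j\cosh(\theta\bar z_j).
$$
Sum over the $T'$ steps and average over the data. Let $u'$ be defined like $u$, with the same $z_1$ but with the sampler run on $S'$. By data processing, the divergence of the law of $u$ from that of $u'$ is at most $8\tau^2$. Since $z_1$ is independent of the run on $S'$, the variable $u'$ is symmetric and $1$-sub-Gaussian.

**Step 3: Clipping preserves the correlation.** Let $\chi$ clip its argument to $[-R',R']$, and let $\Delta(y)=y-\chi(y)$. Put $C_3=32/c_3$. The Donsker–Varadhan inequality with parameter $C_3\tau$, together with $\mathbb E\Delta(u')=0$ and $\tau\le1$, gives
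$$
\mathbb E\Delta(u)\le\frac{8\tau^2+\log\mathbb Ee^{C_3\tau\Delta(u')}}{C_3\tau}\le\frac{c_3\tau}4+C_3\tau\,\mathbb E\big[\Delta(u')^2e^{C_3|\Delta(u')|}\big].
$$
For a sufficiently large absolute constant $R'$, the last term is at most $c_3\tau/4$. Hence $\mathbb E\chi(u)\ge c_3\tau/2$.

Finally, define
$$
\tilde l((a,v),z)=\frac12-\frac1{2R'}\,\chi\Big(\frac1{\sqrt k}\sum_jz_j\sin\omega a_j\Big)\in[0,1].
$$
By symmetry, every state has population risk $1/2$. Therefore $\mathbb E\,\mathrm{gen}=\mathbb E\chi(u)/(2R')\ge c\tau$. ∎
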